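# An Exact Threshold for Instrumentality Tests with a Binary Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument can be refuted by data when the treatment is discrete, but not when it is continuous. We locate the transition exactly for a binary outcome and an instrument with $l\ge2$ values. Let $k=\lceil\log_2 l\rceil$. If no treatment value has conditional probability above $\bigl(k+1/(2^k+1-l)\bigr)^{-1}$, then the distribution is compatible with the instrumental model, whether the treatment is discrete, continuous or mixed. The bound is optimal for every $l$. It is attained by tests indexed by binary trees, the first two of which are the inequalities of Pearl and Bonet. For any fixed finite number of outcomes we find the threshold asymptotically. We also find the best possible power of a statistical test when all treatment probabilities are at most $1/s$, for an integer $s$.

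## 1 Introduction

Suppose that a treatment $X$ and an outcome $Y$ obey the structural equations $X=g(Z,U)$ and $Y=h(X,U)$, with $U$ unobserved. The variable $Z$ is an instrument if it is independent of $U$. Pearl [11] showed that this hypothesis has testable consequences for discrete $X$, and conjectured that it has none for continuous $X$. He also reported a proof by Cao for countable $Z$. Bonet [3] approached the conjecture by keeping $Y$ and $Z$ finite and letting the domain of $X$ grow, and found a new test for three-valued instruments. Gunsilius [7] treated general atomless treatments.

Bonet's two results raise a quantitative question. How spread out must the treatment be before every test fails? For a binary outcome, Pearl's test can reject only if some $P(x|z)$ exceeds $1/2$, and Bonet's only if some $P(x|z)$ exceeds $2/5$. In the other direction, the constructions in [11, 7] make $g$ one-to-one in $z$. That requires $\sum_zP(x|z)\le1$, so with $l$ instrument values it cannot certify any bound larger than $1/l$.

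Much has been learned about the discrete model since [3]. Further inequalities appear in [8, 6]. Song, Guo, Chan and Richardson [12], following [2], characterize compatibility by a linear system in the distribution of the potential outcomes. Boushehrian et al. [4] show that a complete list of tests must be exponentially long in the number of outcomes. To our knowledge, the order of magnitude of the threshold has not been determined.

In this paper we compute it exactly for a binary outcome. For $l\ge2$ put

$$k=\lceil\log_2l\rceil,\qquad r=2^k+1-l,\qquad \theta_l=\frac{r}{kr+1}.\tag{1}$$

Every distribution with all $P(x|z)\le\theta_l$ is compatible with the model, and no larger number has this property. Table 1 lists some values. The threshold is asymptotic to $1/\log_2 l$, and the constants $1/2$ and $2/5$ are its first two terms.

| $l$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 16 | 1024 |
|---|---|---|---|---|---|---|---|---|---|---|
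| $\theta_l$ | 1/2 | 2/5 | 1/3 | 4/13 | 3/10 | 2/7 | 1/4 | 8/33 | 1/5 | 1/11 |

Table 1: The threshold for a binary outcome.

Section 2 sets up the model. Section 3 proves compatibility up to the threshold, and Section 4 gives the tests and examples that attain it. Section 5 deals with larger outcome domains and with finite samples. Section 6 covers arbitrary real-valued treatments.

## 2 The Model

Until Section 6, the variables $X,Y,Z$ have finite domains $\mathcal X,\mathcal Y,\mathcal Z$ of sizes $n,m,l$, with $m,l\ge2$. As in [3], $\mathsf F(l,m,n)$ is the set of all conditional distributions $P(x,y|z)$. Such a distribution is *compatible* if it is generated by $X=g(Z,U)$ and $Y=h(X,U)$ for some $U$ independent of $Z$. The compatible distributions form a convex set. A linear inequality that they all satisfy is a *necessary test*. The *peak* of $P$ is $\max_{x,z}P(x|z)$.

### 2.1 Response Functions

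Each value of $U$ selects a pair of response functions $g:\mathcal Z\to\mathcal X$ and $h:\mathcal X\to\mathcal Y$. Let $\mathcal H$ be the set of all functions $\mathcal X\to\mathcal Y$. A *cell* is a pair $(x,y)$. We say that $h$ *hits* this cell if $h(x)=y$, and that $h$ *misses* a set of cells if it hits none of them.

We use the following known criterion, which is the sufficiency half of [12, Theorem 1].

**Lemma 1** *Suppose that a probability distribution $\mu$ on $\mathcal H$ satisfies*

$$\mu\{h: h\text{ misses }T\}\le1-P(T|z)$$

*for every $z$ and every subset $T$ of the support of $P(\cdot|z)$. Then $P$ is compatible.*

*Proof:* The hypothesis says that $P(T|z)$ is at most the mass of the functions that hit some cell of $T$. By the weighted form of Hall's theorem [13], there is for each $z$ a coupling of $h\sim\mu$ and $(x_z,y_z)\sim P(\cdot|z)$ in which $h(x_z)=y_z$. Draw $h$, then draw each $x_z$ from its conditional distribution given $h$, and put $g(z)=x_z$. Take $U=(g,h)$. ■

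## 3 Compatibility up to the Threshold

We first reduce the problem to extreme points.

**Lemma 2** *Every $P$ with peak at most $\varepsilon$ is a convex combination of distributions of the following form. For each $z$, the support consists of cells with distinct treatments. All these cells have probability $\varepsilon$, except for at most one, which has less.*

*Proof:* Fix $z$, and draw $f(x)$ from $P(y|x,z)$ for each $x$ of positive probability. This writes $P(\cdot|z)$ as a mixture of distributions $P(x|z)\mathbf 1[y=f(x)]$. The marginal of $X$ lies in the polytope $\{p:0\le p\le\varepsilon,\ \sum_xp(x)=1\}$. An extreme point of this polytope has at most one coordinate in $(0,\varepsilon)$, since mass could be moved in either direction between two such coordinates. Decompose the marginal into extreme points, and make the choices for different $z$ independently. ■

For the rest of this section, $\mathcal Y=\{0,1\}$, the integers $k$ and $r$ are given by Eq.(1), and $M=kr+1$. Note that $1\le r\le2^{k-1}$.

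By Lemma 2 with $\varepsilon=r/M$, it is enough to consider the following distributions. Each $P(\cdot|z)$ is supported on a set $C_z$ of $k+1$ cells with distinct treatments. Of these, $k$ *heavy* cells have weight $r$ and one *light* cell has weight $1$. Probabilities are weights divided by $M$. If $r=1$, any one cell of $C_z$ is designated as light. Throughout, $T$ is a subset of some $C_z$, $t$ is its size and $w(T)$ is its weight.

Define the *volume* of $A\subseteq\mathcal H$ by $|A|=2^{k+1}\,\#A/\#\mathcal H$. The functions that miss $t$ given cells with distinct treatments have volume $2^{k+1-t}$. In particular, the set $B_z$ of functions that miss $C_z$ has volume $1$. Put

$$S=\mathcal H\setminus\bigcup_zB_z,\qquad A_T=\{h\in S:h\text{ misses }T\}.$$

If cells are read as literals, $S$ is the set of satisfying assignments of a formula with clauses $C_z$. The usual union bound, as in [5], gives the first of the inequalities

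$$|S|\ge2^{k+1}-l=2^k+r-1,\qquad |A_T|\le2^{k+1-t}-1.\tag{2}$$

The second holds because every function in $B_z$ misses $T$.

Satisfiability alone does not give compatibility. To apply Lemma 1 we need a measure $\mu$ on $S$, of total mass $M$, such that

$$\mu(A_T)\le M-w(T)\qquad\text{whenever }1\le t\le k.\tag{3}$$

The cases $t=0$ and $t=k+1$ are automatic. We call such a measure *admissible*. The next three lemmas construct one. Densities are taken with respect to volume.

### 3.1 Few Satisfying Assignments

**Lemma 3** *If $|S|<M$, there is an admissible measure.*

*Proof:* By Eq.(2), $(k-1)r>2^k-2$. Since $r\le2^{k-1}$, this forces $k\ge3$. As $2^k-2\ge k(k-1)$, it also gives $r>k$.

Let $D_z$ be the set of functions that hit the light cell of $C_z$ and miss its heavy cells, so that $|D_z|=1$. The set $S'=S\setminus\bigcup_zD_z$ has volume at least $2^{k+1}-2l=2(r-1)>0$. Give $S$ density $1$, and spread the remaining mass $M-|S|$ uniformly over $S'$. Using $2^k\ge2r$ and $r>k$,

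$$M-|S|\le(k-1)r+2-2^k\le(k-3)r+2\le(k-2)(r-1).$$

The resulting measure $\mu$ therefore has density between $1$ and $k/2$ on $S$. Also $\mu(D_z)\le1$ for every $z$.

Suppose first that $t\in\{k-1,k\}$, and let $i$ be the number of heavy cells of $C_z$ outside $T$. If $T$ does not contain the light cell, then $i\in\{0,1\}$ and $|A_T\setminus D_z|\le2^{i+1}-2=2i$. Hence

$$\mu(A_T)\le1+ik\le1+ir=M-w(T).$$

If $T$ contains the light cell, then $i\in\{1,2\}$ and

$$\mu(A_T)\le(2^i-1)k/2\le ir=M-w(T).$$

Suppose now that $1\le t\le k-2$. The density is at least $1$, so Eq.(2) gives

$$M-\mu(A_T)\ge|S|-|A_T|\ge r+2^k(1-2^{1-t}).$$

If the right-hand side is at least $tr$, then Eq.(3) follows, because $w(T)\le tr$. This is always so for $t=1$ and $t=2$. Otherwise $t\ge3$ and $(t-1)r>\frac34\,2^k$. In that case

$$\mu(A_T)\le k\,2^{k-t}<\frac{4(t-1)}{3\cdot2^t}\,kr\le\frac{2kr}{t+2}\le(k-t)r\le M-w(T).$$

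The third inequality uses $(t-1)(t+2)\le\frac32\,2^t$, and the fourth uses $k\ge t+2$. ■

### 3.2 Many Satisfying Assignments

Assume now that $|S|\ge M$. We will obtain the following condition, which implies Eq.(3):

$$\mu(A_T)\le M-tr\qquad\text{whenever }1\le t\le k.\tag{4}$$

Let $\mu_0$ be the uniform measure of mass $M$ on $S$. Its density is $d=M/|S|\le1$.

For a cell $a$ that belongs to some $C_z$, let $S_a$ be the set of functions in $S$ that hit $a$. Eq.(2) gives $|S_a|\ge r$. The case $t=1$ of Eq.(4) says that $\mu(S_a)\ge r$ for all such cells. Call $a$ *deficient* if $\mu_0(S_a)<r$. For $a=(x,y)$, write $\bar a=(x,1-y)$.

**Lemma 4** *If $|S|\ge M$ and $l\ge8$, there is an admissible measure.*

*Proof:* Either $k\ge4$ or $(k,r)=(3,1)$, so $M\ge4r$. Since $d\le M/2^k$,

$$d\,2^{k-1}\le M/2\le M-2r.\tag{5}$$

The inequality $d(2^{k+1-t}-1)\le M-tr$ holds at $t=2$ by Eq.(5), and at $t=k$ because $d\le1$. Its left side is convex in $t$ and its right side is linear. Thus $\mu_0$ satisfies Eq.(4) for $2\le t\le k$. If no cell is deficient, we are done.

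Otherwise fix one deficient cell $a$. We show that correcting this cell corrects all the others. Let $\mu$ spread mass $r$ uniformly over $S_a$ and mass $M-r$ uniformly over $S\setminus S_a$. Its density is at most $1$ on $S_a$. Because $a$ is deficient, its density is less than $d$ on $S\setminus S_a$.

For $t=k$ we get $\mu(A_T)\le|A_T|\le1=M-kr$. For $1\le t\le k-1$ there are three cases.

*(i)* $a\in T$. If $t=1$, Eq.(4) holds with equality. If $t\ge2$, it follows from $\mu(A_T)\le\mu_0(A_T)$.

*(ii)* $\bar a\in T$. Then $A_T\subseteq S_a$, so $\mu(A_T)\le r\le M-tr$.

*(iii)* Neither cell is in $T$. The cells of $T\cup\{a\}$ have distinct treatments, so $|A_T\setminus S_a|\le2^{k-t}$ and $\mu(A_T)\le r+d\,2^{k-t}$. It is enough to have

$$d\,2^{k-t}\le M-(t+1)r.\tag{6}$$

At $t=1$ this is Eq.(5).

If $r=1$, Eq.(6) also holds at $t=k-1$, because $2d\le2(k+1)/2^k\le1$. Convexity gives all the values in between.

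If $r\ge2$, then $k\ge4$, and at $t=k-2$ Eq.(6) reads $4d\le r+1$. For $r\ge3$ this follows from $d\le1$. For $r=2$ it follows from $d\le(2k+1)/2^k\le9/16$. Convexity gives Eq.(6) for $1\le t\le k-2$. At $t=k-1$ we check Eq.(4) directly: $\mu(A_T)\le|A_T|\le3\le r+1$. ■

**Lemma 5** *If $|S|\ge M$ and $l\le7$, there is an admissible measure.*

*Proof:* For $l=2,\dots,7$ the triples $(k,r,M)$ are

$$(1,1,2),\ (2,2,5),\ (2,1,3),\ (3,4,13),\ (3,3,10),\ (3,2,7).$$

By Eq.(2), every measure on $S$ with mass $M$ and density at most $1$ satisfies Eq.(4) for $t\ge2$. It does so for $t=1$ as well when $2^k-1\le M-r$. This settles $l=2,3,5,6$.

Suppose that $l=4$ and that $S$ contains a complementary pair $h,\,1-h$. Put mass $1/2$ on each of these two functions. Spread a further mass $2$ uniformly over $S$, which takes density at most $1/2$. At most one member of the pair lies in $A_T$. For $t=1,2$ we obtain

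$$\mu(A_T)\le(|A_T|+1)/2\le2^{2-t}=3-t,$$

which is Eq.(4).

There remain $l=7$, and $l=4$ without a complementary pair. We may assume that some cell $a$ is deficient, since otherwise $\mu_0$ works. Then $|S\setminus S_a|>(1-r/M)|S|$. We claim that

$$|S\setminus S_a|\ge2^{k-1}+r.\tag{7}$$

For $l=7$, the left side exceeds $45/7>6$. For $l=4$, it exceeds $8/3$. In this case the absence of a complementary pair gives $|S|\le4$, so the four sets $B_z$ are disjoint. Each of them meets the set of functions missing $a$ in volume $0$, $1/2$ or $1$. Hence $|S\setminus S_a|$ is a multiple of $1/2$, and it is at least $3$. This proves Eq.(7).

Let $\sigma$ flip the value of $h$ at every treatment except that of $a$. It is a volume-preserving involution of the set of functions missing $a$, which has volume $2^k$. By Eq.(7), the $\sigma$-invariant set

$$W=(S\setminus S_a)\cap\sigma(S\setminus S_a)$$

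has volume at least $2r$.

Spread mass $r$ uniformly over $S_a$ and mass $2r$ uniformly over $W$. The density is at most $1$. The cell $a$ is hit by mass $r$, and $\bar a$ by mass $2r$. Every other cell is hit by half of $W$, and so by mass at least $r$. Since $3r\le M\le|S|$, we can add mass on $S$ until the total is $M$ while keeping the density at most $1$. The result satisfies Eq.(4) for every $t$. ■

Dividing an admissible measure by $M$ and applying Lemmas 1 and 2, we obtain

**Theorem 6 (Compatibility)** *For every $n$ and every $l\ge2$, each $P\in\mathsf F(l,2,n)$ with peak at most $\theta_l$ is compatible.*

## 4 Tests That Attain the Threshold

Consider a finite rooted tree in which each internal node has two children, labeled $0$ and $1$. Its leaves form a set $V$ of binary words. Write $\ell(v)$ for the length of $v$. Take distinct treatments $x_0,x_1,\dots$, one instrument value $z_v$ for each leaf, and one more instrument value $z_*$. The *tree test* of $V$ is

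$$P(x_0,1|z_*)+\sum_{v\in V}\Bigl[P(x_0,0|z_v)+\sum_{i=1}^{\ell(v)}P(x_i,v_i|z_v)\Bigr]\le\#V.\tag{8}$$

The tree with a single node gives Pearl's inequality for a binary outcome. The tree with two leaves gives Eq.(11) of [3], after renaming. Eq.(8) can be derived by adding inequalities from [12], and its direct proof below uses contradictory counterfactual events, as in [6]. Our point is that a balanced tree reaches as low a peak as any necessary test can.

**Lemma 7** *Every tree test is necessary.*

*Proof:* It suffices to check a fixed pair $(g,h)$. Each of the $\#V+1$ instrument values contributes at most $1$ to the left side. If $h(x_0)=0$, then $z_*$ contributes $0$. If $h(x_0)=1$, follow the labels $1-h(x_1),\,1-h(x_2),\dots$ from the root to a leaf $v$. Then $z_v$ contributes $0$. ■

**Theorem 8 (Exact Threshold)** *Let $l\ge2$ and $1/n\le\varepsilon\le1$. All distributions in $\mathsf F(l,2,n)$ with peak at most $\varepsilon$ are compatible if and only if $\varepsilon\le\theta_l$. If $\varepsilon>\theta_l$, one of them has $X$ independent of $Z$ and violates a tree test.*

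The condition $\varepsilon\ge1/n$ only ensures that such distributions exist.

*Proof:* By Theorem 6, we need only consider $\varepsilon>\theta_l$. For every $z$ put

$$P(x_i|z)=\min\{\varepsilon,\max\{0,1-i\varepsilon\}\},\qquad i=0,\dots,n-1.$$

Given a tree of depth at most $n-1$, let $Y$ be a function of $(X,Z)$ that takes the values named in Eq.(8). Then $z_*$ contributes $\varepsilon$ to the left side, and $z_v$ contributes $\min\{1,(\ell(v)+1)\varepsilon\}$.

Suppose that $n\ge k+1$. Start with the complete tree of depth $k-1$ and split all but $r$ of its leaves. The new tree has $2^k-r=l-1$ leaves, of which $r$ have depth $k-1$ and the rest have depth $k$. Since $\varepsilon>\theta_l\ge1/(k+1)$, the left side of Eq.(8) equals

$$\varepsilon+r\min\{1,k\varepsilon\}+(l-1-r).$$

This exceeds $l-1$ if $k\varepsilon\ge1$. It also does if $k\varepsilon<1$, because $(kr+1)\varepsilon>r$.

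Suppose that $n\le k$. Use the complete tree of depth $n-1$, which has $2^{n-1}\le l-1$ leaves, and ignore any unused instrument values. Every leaf contributes $1$, so the test is violated by $\varepsilon$. ■

For $\varepsilon\le1/2$, these examples pass Pearl's test. The violation is strict, so it survives mixing in a small amount of a distribution of peak at most $\varepsilon$ with countably infinite support. Thus an infinite discrete treatment domain does not by itself remove all constraints, contrary to the claim sketched in [3, Section 4]. What matters is the peak.

**Corollary 9** *Let $Y$ be binary and let $s\ge2$ be an integer. A necessary test that rejects some distribution with peak at most $1/s$ involves at least $2^{s-1}+1$ instrument values. This number is attained with $s$ treatments.*

*Proof:* We have $\theta_l\ge1/s$ exactly when $k+1/r\le s$, that is, when $l\le2^{s-1}$. Attainment follows from Theorem 8.

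Suppose that a test involves at most $2^{s-1}$ instrument values, and that $P$ has peak at most $1/s$. The restriction of $P$ to those values is compatible, by Theorem 6 or trivially if there is only one. Extend the restriction by copying one of its conditional distributions to all other instrument values. The extension is compatible, and the test takes the same value on it as on $P$. ■

The extensions and regular variations of [3, Theorem 7] preserve the number of instrument values in a test. So for a binary outcome, any finite list of tests closed under these operations accepts every distribution of sufficiently small peak.

## 5 Asymptotic Analysis

We now allow any finite $m\ge2$, and put $\beta=m/(m-1)$. Let $\theta(l,m)$ be the supremum of the numbers $\varepsilon$ such that, for every $n$, all distributions in $\mathsf F(l,m,n)$ with peak at most $\varepsilon$ are compatible. Thus $\theta(l,2)=\theta_l$.

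Let $f_m(s)$ be the least size of a set $V\subseteq\mathcal Y^s$ such that every word of $\mathcal Y^s$ differs in all coordinates from some member of $V$. Kuang and Wang [9] proved that $f_3(s)=O((3/2)^s)$; see also [1].

**Theorem 10** *For fixed $m\ge2$ and $l\to\infty$,*

$$\log_\beta l-\log_\beta\ln l-O(1)\le\frac1{\theta(l,m)}\le\log_\beta l+O(1).$$

*For $m=3$, $1/\theta(l,3)=\log_{3/2}l+O(1)$.*

*Proof:* For the upper bound, let $s$ be the least integer with $s\ge2m$ and $\beta^s\ge2ml$. We show that peak at most $1/s$ implies compatibility. By Lemma 2, assume that each $P(\cdot|z)$ is uniform on a set $C_z$ of $s$ cells with distinct treatments.

A uniformly random $h$ hits some cell of every $C_z$ with probability at least $1-l\beta^{-s}\ge1-1/(2m)$. Let $\mu$ be the distribution of $h$ given this event. For $T\subseteq C_z$ of size $t$,

$$\mu\{h\text{ misses }T\}\le\frac{\beta^{-t}-\beta^{-s}}{1-1/(2m)}.$$

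The right side is convex in $t$ and vanishes at $t=s$. At $t=1$ it is at most $1-1/(2m)\le1-1/s$. It is therefore at most $1-t/s$ for $1\le t\le s$, and Lemma 1 applies.

For the lower bound, suppose that $f_m(s)\le l$. Assign the words of a corresponding set $V$ to the instrument values, using each at least once. Let $X$ be uniform on $\{1,\dots,s\}$ and independent of $Z$, and let $Y$ be letter number $X$ of the word assigned to $Z$. Every $h$ misses the support of some $P(\cdot|z)$. So $P$ is incompatible, and $1/\theta(l,m)\ge s$.

The standard random covering argument gives $f_m(s)\le\lceil s\beta^s\ln m\rceil$. Indeed, that many independent uniform words all agree somewhere with a given word with probability less than $m^{-s}$. Taking the largest $s$ allowed by this estimate proves the lower bound. For $m=3$, use the estimate of [9] instead. ■

We do not determine $\theta(l,m)$ exactly for $m\ge3$. For $m\ge4$, a positive answer to Problem 5.1 of [9] would remove the term $\log_\beta\ln l$.

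### 5.1 Finite Samples

Enough instrument values make refutation possible at any positive peak. The sample size needed, however, is exponential in the reciprocal of the peak when $m$ is fixed.

Suppose that the distribution of $Z$ is fixed by design and that we see $N$ independent copies of $(X,Y,Z)$. A possibly randomized statistical test has *level* $\alpha$ if it rejects each compatible distribution with probability at most $\alpha$.

**Theorem 11** *Let $s$ be a positive integer. For any $l$ and $n$, a test of level $\alpha$ rejects a distribution with peak at most $1/s$ with probability at most*

$$\min\{1,\ \alpha(1-\beta^{-s})^{-N}\}.\tag{9}$$

*With $n=s$, $l=m^s$ and uniform $Z$, there is a distribution with peak $1/s$ at which the bound is attained for all $N$ and $\alpha$.*

*Proof:* We claim that some compatible $Q$ satisfies $Q\ge(1-\beta^{-s})P$ in every coordinate. By Lemma 2 and linearity, assume that each $P(\cdot|z)$ is uniform on a set $C_z$ of $s$ cells with distinct treatments. Draw $h$ uniformly. For each $z$, choose uniformly among the cells of $C_z$ that $h$ hits, and let $g(z)$ be the treatment of that cell. If there is none, choose $g(z)$ arbitrarily. By symmetry, each cell of $C_z$ receives probability $(1-\beta^{-s})/s$, which proves the claim.

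The rejection probability under $Q$ is then at least $(1-\beta^{-s})^N$ times that under $P$. This gives Eq.(9).

For attainment, let $Z$ be uniform on $\mathcal Y^s$, let $X$ be uniform on $\{1,\dots,s\}$ and independent of $Z$, and put $Y=Z_X$. If all observations satisfy $Y=Z_X$, reject with the probability in Eq.(9). Otherwise accept. Under a compatible distribution, $Y=Z_X$ requires the response function $h$ to agree somewhere with the independent uniform word $Z$. That event has probability $1-\beta^{-s}$, so the test has level $\alpha$. ■

For example, take a binary outcome and peak at most $1/20$. By Corollary 9, refutation requires at least $524{,}289$ instrument values. By Theorem 11, power $1/2$ at level $0.05$ requires more than $2.4$ million observations.

## 6 The Case of Real-Valued $X$

Theorem 6 does not depend on $n$. This allows us to pass to arbitrary treatment distributions by an exact mixture, without taking limits. The mixture comes from systematic sampling [10].

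**Theorem 12** *Let $X$ be real-valued, let $Y$ be binary, and let $Z$ take $l\ge2$ values. If $P(X=x|z)\le\theta_l$ for all $x$ and $z$, then $P$ is compatible, with Borel functions $g$ and $h$.*

*Proof:* Let $M=kr+1$, let $\xi_z$ be the quantile function of $X$ given $z$, and let $R$ be uniform on $(0,1)$. For $j=0,\dots,M-1$ put

$$X_{z,j}=\xi_z\bigl((j+R)/M\bigr),$$

and draw $Y_{z,j}$ from the conditional distribution of $Y$ given $X=X_{z,j}$ and $Z=z$. Let $\widehat P(\cdot|z)$ be the empirical distribution of these $M$ pairs. Its expectation is $P(\cdot|z)$.

Each set $\xi_z^{-1}(x)$ is an interval of length at most $r/M$. It can contain $r+1$ of the points $(j+R)/M$ only if its length is exactly $r/M$ and its endpoints are among those points. There are finitely many intervals of that length, so this has probability zero. Almost surely, then, $\widehat P$ has finite support and peak at most $r/M$. By Theorem 6 it is compatible.

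Up to the names of the treatments, $\widehat P$ is determined by the bits $Y_{z,j}$ and the equalities among the $X_{z,j}$. There are finitely many such patterns. For each pattern of positive probability, fix a generating distribution on pairs of response functions.

Let $U$ consist of all the pairs $(X_{z,j},Y_{z,j})$, together with response functions drawn according to their pattern. Set $h=0$ outside the sampled treatments. Then $g$ and $h$ are Borel, and taking $U$ independent of $Z$ generates $E[\widehat P]=P$. ■

## 7 Summary

For a binary outcome and an $l$-valued instrument, the non-testability of continuous treatments extends to all real-valued treatments whose conditional atoms are at most $\theta_l$, and to no larger bound. The inequalities of Pearl and Bonet attain this limit for $l=2$ and $l=3$, and balanced tree tests attain it for every $l$. For any fixed finite outcome domain, refuting a distribution with peak at most $1/s$ takes exponentially many instrument values and observations as $s$ grows.

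## References

[1] D. Barnes and S. Jaffe. Cubes in the torus. arXiv:2608.16883, 2026.

[2] A. Beresteanu, I. Molchanov and F. Molinari. Partial identification using random set theory. *Journal of Econometrics*, Volume 166, 2012.

[3] B. Bonet. Instrumentality tests revisited. In *Proc. of UAI*, 2001. arXiv:1301.2258.

[4] A. Boushehrian, M.R. Badri, S. Akbari and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

[5] P. Erdős. On a combinatorial problem. *Nordisk Matematisk Tidskrift*, Volume 11, 1963.

[6] N. Finkelstein and I. Shpitser. Deriving bounds and inequality constraints using logical relations among counterfactuals. In *Proc. of UAI*, 2020. arXiv:2007.00628.

[7] F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, Volume 108, 2021. arXiv:1806.09517.

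[8] D. Kédagni and I. Mourifié. Generalized instrumental inequalities: testing the instrumental variable independence assumption. *Biometrika*, Volume 107, 2020.

[9] P. Kuang and Y. Wang. Covering the ternary cube by binary subcubes. arXiv:2608.13252, 2026.

[10] W.G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, Volume 20, 1949.

[11] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Proc. of UAI*, 1995. arXiv:1302.4976.

[12] Y. Song, F.R. Guo, K.C.G. Chan and T.S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

[13] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, Volume 36, 1965.
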